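# Proving the Optimality of Margin Boosting via Reflected Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022) characterized the base classes for which a maximum-margin ensemble withstands every adversarial perturbation of the training data. Their proof leaves the hard direction to an infinite-dimensional minimax theorem. We give a direct proof built on the update $w\leftarrow|w-a|$, whose analysis is to expand one square and telescope. It needs no minimax theorem, separating hyperplane, regret bound or learning rate. Weak compactness of probability measures then handles infinite perturbation sets. We also state the regularity that the original argument uses implicitly, and show by example that it cannot be deleted.

## 1 Introduction

A vote among weak classifiers can be robust even when no single voter is. Zhang et al. (2022) identified when this happens. Their main result (Theorem 1, with Theorem 2 as a consequence) says that maximum-margin ensembles have perfect adversarial training accuracy exactly when the base class satisfies a weak learning condition.

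One direction of this equivalence is an averaging argument. The other must turn a good classifier for each distribution into one ensemble that is good at each point. For this step the original proof cites Sion (1958) or Fan (1953), so the work takes place inside the citation. This raises a question:

> *How little is needed to get from weak learning to a robust ensemble?*

Our answer keeps a nonnegative weight on each of finitely many points. In each round we call the weak learner, subtract its excess margin from the weights, and take absolute values. The weak learning condition says exactly that the cross term in the squared norm has the right sign. The weights therefore grow at most like $\sqrt T$ over $T$ rounds. They also dominate the total margin deficit, so the average deficit tends to zero.

**Contributions.**

- We prove the characterization and the optimality theorem for any number of classes and any compact perturbation set, with no loss in the margin constant. The complete proof is in Appendices A.1–A.3.
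- A single lemma covers both settings in which the cited minimax theorems apply: semicontinuity in the classifier, and semicontinuity in the perturbation.
- We show that the characterization can fail if the regularity implicit in the original argument is removed.

## 2 Preliminaries

This section fixes the setting, which is that of Zhang et al. (2022), and reviews earlier proofs.

**Notation.** Let $S$ be a nonempty finite set of labeled points $(\mathbf x,y)\in\mathbb R^d\times\mathcal Y$, where $2\le|\mathcal Y|<\infty$. Let $\mathcal B(\epsilon)\subset\mathbb R^d$ be a nonempty compact set of perturbations. The augmented sample

$$S_{\rm aug}=\{(\mathbf x,y,y',\delta):(\mathbf x,y)\in S,\ y'\ne y,\ \delta\in\mathcal B(\epsilon)\}$$

is a finite union of copies of $\mathcal B(\epsilon)$, and so is compact. Let $\mathcal H$ be a nonempty class of classifiers. For $h\in\mathcal H$ and $z=(\mathbf x,y,y',\delta)$, put

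$$M(h,z)=\mathbb I(h(\mathbf x+\delta)=y)-\mathbb I(h(\mathbf x+\delta)=y').$$

We take $M$ to be jointly measurable. We write $\Delta(\cdot)$ for the probability measures on a space. A measure in place of an argument denotes an expectation, as in $M(Q,z)=\mathbb E_{h\sim Q}M(h,z)$. Absolute values and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

**Ensembles.** An ensemble $Q\in\Delta(\mathcal H)$ predicts by weighted plurality, with ties broken at random. It has 100% adversarial accuracy on $S$ exactly when $M(Q,z)>0$ for all $z\in S_{\rm aug}$. We call such an ensemble *robust*.

**Boosting.** The margin of $Q$ is $\operatorname{mg}(Q)=\inf_zM(Q,z)$. Margin-boosting solves

$$\max_{Q\in\Delta(\mathcal H)}\ \min_{z\in S_{\rm aug}}M(Q,z).\tag{1}$$

A *maximizer* is an ensemble of largest margin. We say that (1) is *attained* if there are a maximizer $Q^*$ and a point $z^*$ with $M(Q^*,z^*)=\operatorname{mg}(Q^*)$. Zhang et al. presuppose that the maxima and minima in (1) exist. They use this when they identify robustness with positive margin.

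**Compactness.** Zhang et al. assume that $\mathcal H$ is compact but name no topology. The theorems of Sion and Fan require a semicontinuous payoff on a compact side of the game. With the usual weak topologies on measures, restricting this requirement to point masses gives one of the following.

- **(A)** $\mathcal H$ is a compact Hausdorff space with its Borel sets, and each $M(\cdot,z)$ is upper semicontinuous.
- **(B)** Each $M(h,\cdot)$ is lower semicontinuous on $S_{\rm aug}$.

Either one suffices for us. Condition (A) holds for every class that is compact under pointwise convergence, including every finite class, however irregular its members are as functions of $\delta$. Condition (B) needs no topology on $\mathcal H$. It covers the interval classifiers in the proof of Proposition 3 of Zhang et al.

Besides Fubini's theorem, we quote one textbook fact. It is also what one needs before applying Sion's or Fan's theorem to (1).

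**Fact** (Folland, 1999, Chapters 5 and 7). *The Radon probability measures on a compact Hausdorff space form a weak\* compact set. On this set, $\mu\mapsto\int g\,d\mu$ is upper semicontinuous for every bounded upper semicontinuous $g$.*

### 2.1 Related Work

**Boosting.** Freund and Schapire (1996) linked weak learning to margins through the minimax theorem, which they proved by multiplicative weights. Mukherjee and Schapire (2013) treated the multiclass case without perturbations. Abernethy et al. (2021) gave a more demanding sufficient condition for robust boosting.

**Minimax Theorems.** Finite games have short proofs by separation (von Neumann and Morgenstern, 1944), induction (Loomis, 1946; see von Stengel, 2024) and elimination (Voorneveld, 2024). Komiya (1988) gave an elementary proof of Sion's theorem. Passing from finite subgames to an infinite game by weak compactness is standard; see, for example, Holzman (2023). Discontinuous games need not have a value (Sion and Wolfe, 1957). Our first counterexample adapts the classical larger-number game, which Holzman also discusses.

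**Quadratic Potentials.** Controlling a squared norm through the sign of a cross term is an old idea. It drives Blackwell's (1956) approachability theorem and Novikoff's (1962) perceptron bound. Brown and von Neumann (1950) used a quadratic potential to solve games. The algorithms closest to ours are regret matching (Hart and Mas-Colell, 2000) and especially regret matching⁺ (Tammelin, 2014; see Farina et al., 2021), which truncates negative weights where we reflect them. Reflection in a violated constraint goes back to Motzkin and Schoenberg (1954). Our proof is a pared-down combination of these ideas.

## 3 Reflected Weights for Robustness

We first state the results, and then describe the update behind them.

### 3.1 Optimality of Margin-Boosting

The weak learning condition of Zhang et al. is the following.

> **(WL)** There is $\tau>0$ such that every $P\in\Delta(S_{\rm aug})$ admits an $h\in\mathcal H$ with $M(h,P)\ge\tau$.

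The next two statements are their Theorems 1 and 2, with each assumption attached to the direction that uses it.

**Theorem 1.** *Condition (WL) is necessary and sufficient for every maximizer of (1) to be robust. Precisely:*

1. *Assume (A) or (B). If (WL) holds with constant $\tau$, then $\sup_Q\operatorname{mg}(Q)\ge\tau$, so every maximizer is robust.*
2. *Assume that (1) is attained. If every maximizer is robust, then (WL) holds with $\tau$ equal to the value of (1).*

**Theorem 2.** *Assume that the inner minimum in (1) exists for every $Q$. Any condition on $\mathcal H$ under which some boosting framework is guaranteed to return a robust ensemble implies (WL).*

**Discussion.** Under (B), the proof also shows that finitely many voters suffice. The assumptions of Theorem 1 are those on which the original argument relies, and neither can simply be dropped.

**Proposition 3.** *There are binary problems on the real line with the following properties.*

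1. *The classifiers threshold a polynomial whose parameter ranges over $[0,1]$, (1) is attained, and (WL) holds. Yet no ensemble is robust.*
2. *Condition (A) holds, and there is a unique maximizer, which is robust. Yet (WL) fails.*

So compactness of a parameter set is not enough for the first direction, and attainment matters for the second.

### 3.2 Reflected Boosting Algorithm

Fix a set $F$ of $N$ points of $S_{\rm aug}$. Start with $w_0=0\in\mathbb R^F$, and for $t=1,\dots,T$ do the following.

1. Obtain $h_t$ from (WL) for the distribution proportional to $w_{t-1}$. If $w_{t-1}=0$, take any $h_t$.
2. Set $w_t(z)=|w_{t-1}(z)+\tau-M(h_t,z)|$ for each $z\in F$.

The proof of Lemma 5 shows that the uniform vote of $h_1,\dots,h_T$ has margin at least $\tau-2\sqrt{N/T}$ on $F$. If $\mathcal H$ or $\mathcal B(\epsilon)$ is finite, then $F$ can contain a representative of every distinct function $M(\cdot,z)$. Any $T>4N/\tau^2$ then gives a robust ensemble, and no compactness is needed.

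**Comparison with Earlier Proofs.** One could replace the citation in Zhang et al. by a known proof for finite games, followed by the same compactness step that we use. The table lists the ingredients of those proofs that ours avoids.

| Route | Ingredients avoided here |
|---|---|
| Separation | Existence of a nearest point, and a perturbation argument at that point |
| Loomis | Optimal strategies for both players, deletion of a row or column, and a perturbation argument |
| Elimination | Fourier–Motzkin elimination, with tracking of the derived inequalities |
| Multiplicative weights | Estimates for exponentials and logarithms, and a tuned learning rate |
| Regret matching(⁺) | An inequality for truncation, and the conversion of a regret bound into a margin bound |

The last route is the nearest, and our saving over it is the smallest. Centering at the fixed level $\tau$ makes (WL) itself the bound on the cross term. Reflection keeps the weights nonnegative without changing their norm. The price of this simplicity is $\sqrt N$ in the rate, where multiplicative weights give $\sqrt{\log N}$. Theorems 1 and 2 do not depend on the rate.

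**Remark 4.** The convergence bound for MRBoost (Zhang et al., 2022, Theorem 4) does not offer a shortcut, because it fails as stated for infinite perturbation sets. Take $S=\{(0,1)\}$ and $\mathcal B(\epsilon)=[-1,1]$. Let three binary classifiers err exactly on $\{0\}$, $[\frac14,\frac12]$ and $[\frac34,1]$, respectively. MRBoost starts from the uniform distribution, for which the first classifier is the unique best response. Its exponential update alters the density only at $0$, so it selects that classifier in every round. The output has margin $-1$, while the uniform vote has margin $\frac13$.

## 4 Conclusion and Future Work

The optimality of margin-boosting follows from one reflected recursion, one compactness step and one exchange of expectations.

**Future Work.** Proposition 3 shows that continuous scores over a compact parameter set do not guarantee the characterization. It would be useful to know which standard network classes satisfy it when neither (A) nor (B) holds.

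## Appendix A: Proofs of Section 3.1

### A.1 Intermediate Result

The following lemma is a special case of Fan's theorem, and we prove it directly. Its notation is neutral so that either player can use it.

**Lemma 5.** *Let $U$ be a nonempty compact Hausdorff space, $V$ a nonempty set, and $c\in[-1,1]$. Let $f:U\times V\to[-1,1]$ be upper semicontinuous in its first argument. Suppose that every finitely supported distribution $p$ on $V$ admits a $u\in U$ with $f(u,p)\ge c$. Then some $\mu\in\Delta(U)$ satisfies $f(\mu,v)\ge c$ for all $v\in V$.*

*Proof.* Fix a nonempty finite $F\subseteq V$, and put $a(u)=(f(u,v)-c)_{v\in F}\in[-2,2]^F$. Every $w\ge0$ in $\mathbb R^F$ admits a $u$ with $\langle w,a(u)\rangle\ge0$. This is trivial for $w=0$, and otherwise it is the hypothesis for $p\propto w$.

Starting from $w_0=0$, choose $u_t$ with $\langle w_{t-1},a(u_t)\rangle\ge0$ and set

$$w_t=|w_{t-1}-a(u_t)|.$$

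Since $|s|^2=s^2$ and $|s|\ge s$ for real $s$,

$$\|w_t\|^2=\|w_{t-1}-a(u_t)\|^2\le\|w_{t-1}\|^2+4|F|,\qquad a(u_t)\ge w_{t-1}-w_t.$$

Summing over $t\le T$ gives $\|w_T\|^2\le4|F|T$ and $\sum_{t\le T}a(u_t)\ge-w_T$. Hence the empirical distribution $\mu_T$ of $u_1,\dots,u_T$ satisfies

$$f(\mu_T,v)\ \ge\ c-\frac{w_T(v)}{T}\ \ge\ c-2\sqrt{|F|/T}\qquad(v\in F).$$

As $F$ and $T$ are arbitrary, any finitely many of the sets

$$\{\mu\in\Delta(U)\text{ Radon}:f(\mu,v)\ge c-\eta\},\qquad v\in V,\ \eta>0,$$

have a common element. By the Fact, these are closed subsets of a compact space. So some $\mu$ lies in all of them. ∎

### A.2 Proof of Theorem 1

**Sufficiency.** Let (WL) hold with constant $\tau$, which is necessarily at most $1$.

Under (A), apply Lemma 5 with $U=\mathcal H$, $V=S_{\rm aug}$, $f=M$ and $c=\tau$. It gives an ensemble of margin at least $\tau$.

Under (B), fix $\gamma\in[0,\tau)$ and suppose that every finitely supported $Q$ has $\operatorname{mg}(Q)\le\gamma$. For such a $Q$, the function $M(Q,\cdot)$ takes finitely many values, so $M(Q,z)\le\gamma$ at some $z$. Apply Lemma 5 with $U=S_{\rm aug}$, $V=\mathcal H$, $f(z,h)=-M(h,z)$ and $c=-\gamma$. It gives a $P$ with $M(h,P)\le\gamma<\tau$ for every $h$, contradicting (WL). So some finitely supported ensemble has margin above $\gamma$.

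In both cases $\sup_Q\operatorname{mg}(Q)\ge\tau>0$, so every maximizer is robust.

**Necessity.** Let $Q$ be any robust ensemble whose margin is attained at a point $z^*$. Then $\tau:=\operatorname{mg}(Q)=M(Q,z^*)>0$. For every $P\in\Delta(S_{\rm aug})$, Fubini's theorem gives

$$\mathbb E_{h\sim Q}M(h,P)=\mathbb E_{z\sim P}M(Q,z)\ge\tau.$$

So some $h$ has $M(h,P)\ge\tau$, which is (WL). Taking $Q=Q^*$ proves part 2. ∎

### A.3 Proof of Theorem 2

Apply the necessity argument above to the robust ensemble that the framework returns. ∎

### A.4 Proof of Proposition 3

These examples play no role in the preceding proofs.

**Part 1.** Take $S=\{(\frac12,0),(\frac72,1)\}$, $\mathcal B(\epsilon)=[-\frac12,\frac12]$, and

$$h_\theta(x)=\mathbb I\big(\theta x(x-\theta)(x-2)>0\big),\qquad\theta\in[0,1].$$

At a perturbed input $x\in[0,1]$, the classifier $h_\theta$ errs exactly when $0<x<\theta$. At $x\in[3,4]$, it errs exactly when $\theta=0$. Every $P$ satisfies $P(0<x<\theta)\to0$ as $\theta\downarrow0$, so (WL) holds with $\tau=\frac12$.

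Given $Q$, let $q=Q(\theta>0)$. The margin at each $x\in[3,4]$ is $2q-1$, so robustness requires $q>\frac12$. The margin at $x\in(0,1]$ is $1-2Q(\theta>x)$, which decreases to $1-2q$ as $x\downarrow0$. So no $Q$ is robust. Moreover $\operatorname{mg}(Q)=-|2q-1|$, so (1) is attained by any $Q$ with $q=\frac12$ together with the point $x=3$.

**Part 2.** Let $\lambda$ be the fair-coin measure on $\Omega=\{0,1\}^{\mathbb N}$. List the clopen sets of measure greater than $\frac12$ as $A_1,A_2,\dots$. Take $S=\{(0,1)\}$ and $\mathcal B(\epsilon)=[-1,1]$. For $\omega\in\Omega$, set $h_\omega(1/k)=\mathbb I(\omega\in A_k)$, and set $h_\omega=1$ elsewhere.

The map $\omega\mapsto h_\omega$ is injective and continuous for pointwise convergence. We may therefore identify $\mathcal H$ with $\Omega$, and (A) holds. The margin of $Q$ is $2Q(A_k)-1$ at $1/k$ and $1$ elsewhere. In particular, $\lambda$ is robust and $\operatorname{mg}(\lambda)=0$.

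Suppose that $\operatorname{mg}(Q)\ge0$, and let $A$ be clopen with $\lambda(A)=\frac12$. For large $m$, its complement consists of $2^{m-1}$ cylinders of length $m$, one of which has $Q$-mass at most $2^{1-m}$. Adding that cylinder to $A$ produces some $A_k$, so $Q(A)\ge\frac12-2^{1-m}$. Letting $m\to\infty$, and arguing likewise for the complement, gives $Q(A)=\frac12$.

Thus every union of half of the cylinders of a given length has $Q$-mass $\frac12$. Exchanging one cylinder for another shows that cylinders of equal length have equal mass, so $Q=\lambda$. Hence $\lambda$ is the unique maximizer. Its margin is $0$, so (WL) fails by part 1 of Theorem 1. ∎
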